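\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{On the Transfer of Symmetries Between Classes --\\ A Neural Kernel Theory for Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network sees some classes in every pose and one class in only a few. Do the fully observed classes help it on the missing poses? For infinitely wide networks, Perin and Deny computed the error on one missing point of one orbit of a finite group. They treated several orbits by approximations, and left continuous groups open.

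We extend their formula, without approximation, to every compact group, any finite number of orbits and any open set of missing poses. We then prove that ReLU multi-layer perceptrons (MLPs) in the kernel limit cannot transfer a symmetry. Fully observed classes can lower the mean error on a partially observed orbit by at most a constant factor, and this constant does not depend on the group, the input dimension, the missing poses, or the number and position of the classes. The statement fails for the Gaussian kernel, which can extend a label from a single pose to its whole orbit.

We also determine the error itself. For the neural tangent kernel, it has order $N^{-2}$ for one missing angle out of $N$, and order $r^{p+1}$ in a hole of radius $r$ in a $p$-dimensional orbit, with explicit constants. For $SO(3)$, its profile solves the clamped plate equation. To leading order, fully observed classes strictly increase the error.
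\end{abstract}

\section{Introduction}

The identity of an object usually does not depend on its pose. A learner that has seen many objects from all sides could, in principle, use them to recognize a new object from an unfamiliar side. We call this \emph{transfer} of a symmetry between classes.

\citet{PD} studied this question in the infinite-width limit, where training reduces to kernel regression. Their main result (their Proposition~4) concerns $2N$ points with alternating labels and a circulant Gram matrix with eigenvalues $\lambda_j$. If one point is withheld, the error on it is the \emph{spectral error}
\begin{equation}\label{eq:PD}
\eps_s=\lambda_N^{-1}/\langle\lambda^{-1}\rangle ,
\end{equation}
where the brackets average over frequencies. Their Theorem~15 extends this formula to one orbit of any finite group. From these formulas and from experiments, they conclude that conventional networks have no mechanism for learning symmetries.

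The formulas do not prove this conclusion. Transfer is an effect of \emph{other} orbits, and both formulas describe a single one. Perin and Deny handle two general orbits by averaging the Gram matrix along its diagonals, and more orbits by averaging over pairs. They support both steps empirically. They also leave open continuous groups such as $SO(3)$, and groups that act in a latent space.

We give an exact formula for all compact groups and all numbers of orbits (Theorem~\ref{thm:exact}), and use it to settle the question of transfer for ReLU MLPs in the kernel limit. \emph{No collection of fully observed classes improves the mean error on a partially observed orbit by more than a factor fixed by the architecture} (Theorem~\ref{thm:notransfer}). We then evaluate the formula. For continuous groups, we find the error in a small hole with its sharp constant (Theorem~\ref{thm:hole}), and the error for an arbitrary set of observed poses up to constants (Theorem~\ref{thm:any}).

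\paragraph{Outline.} Section~\ref{sec:prior} reviews related results. Section~\ref{sec:illustration} exhibits a fixed kernel that does transfer a symmetry. Section~\ref{sec:theory} contains the exact formula and the impossibility theorem, followed by cyclic groups, continuous groups and latent symmetries. Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the appendices.

\section{Prior Work on Symmetry Transfer, Interpolation, and Neural Kernels}\label{sec:prior}

\textbf{Transfer of invariance has mostly been studied by experiment.} \citet{Zhou} found that invariances learned on large classes carry over poorly to small ones, while \citet{Cooper} observed transfer to some unseen orientations. \citet{Tomas} observed that feature-learning kernels can recover a group action on algebraic tasks. On the theoretical side, \citet{Gerken} proved equivariance of infinite-width ensembles when all orbits are complete. The closest work is that of \citet{PD}, from whom we take the problem and the use of Fourier analysis on the group. \emph{We know of no earlier bound on this problem that holds uniformly over the fully observed classes.}\medskip

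\noindent\textbf{Exact formulas for missing values are classical.} The average of an inverse spectrum appears in the interpolation theorem of \citet{Kolmogorov}; see \citet{Klotz} for a multivariate version. \citet{Dubrule} expressed leave-out errors through blocks of the inverse Gram matrix. Stationary kernels on compact groups are described by \citet{Azangulov}. \emph{Theorem~\ref{thm:exact} combines these ideas, and its proof is elementary. Our main contributions are the results derived from it.}\medskip

\noindent\textbf{Approximation theory bounds the error of kernel interpolation.} Targets in the range of the kernel's integral operator are recovered at an improved rate \citep{Schaback}, and we borrow the duality argument behind this fact. \citet{KS} characterized the worst-case quality of a point set on a manifold. The principle that local prediction depends on the high frequencies of the kernel is developed by \citet{Stein}. \emph{We need lower bounds and exact asymptotics for one specific target, the class label, and worst-case estimates alone do not give these.}\medskip

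\noindent\textbf{ReLU kernels are governed by their singularity on the diagonal.} The Gaussian process kernel \citep[NNGP;][]{Lee} and the neural tangent kernel \citep[NTK;][]{Jacot} of an MLP are built from arc-cosine kernels \citep{Cho}. Their singularity determines their eigenvalues \citep{Bietti,Velikanov} and their Taylor coefficients \citep{Chen}. Lemma~\ref{lem:mlp} follows the method of Chen and Xu. For Sobolev descriptions of kernels restricted to submanifolds, see \citet{Fuselier}. \emph{We show that the same singularity rules out transfer.}

\section{Illustration of Symmetry Transfer by a Fixed Kernel}\label{sec:illustration}

One might expect that a kernel which does not adapt to the data cannot transfer a symmetry. This is false. Consider the Gaussian kernel on the unit circle, $k(\theta,\theta')=e^{\beta(\cos(\theta-\theta')-1)}$ with $\beta>0$, and the group $C_N$ of rotations by multiples of $2\pi/N$. Suppose that a class with label $1$ is seen in the single pose $\theta_0$. Without other data, the error at the pose $\theta_0+2\pi j/N$ is $1-e^{\beta(\cos(2\pi j/N)-1)}$, which is close to $1$ for a narrow kernel. Now add fully observed classes.

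\begin{proposition}\label{prop:gauss}
Let $N\ge2$, and let $n$ be even with $nN\ge4\beta$. Take any $n$ distinct $C_N$-orbits on the circle that avoid $\theta_0$. Perform Gaussian kernel regression with label $0$ on these orbits and label $1$ at $\theta_0$. Then the prediction at each unseen pose $\theta_0+2\pi j/N$ differs from $1$ by at most $C_\beta(nN)^{-1/4}$, where $C_\beta$ depends only on $\beta$.
\end{proposition}

The proof is in App.~\ref{app:gauss}. The predictor must be divisible by an invariant polynomial that vanishes on the observed orbits, and the Gaussian norm forces the quotient to be almost constant. The error thus tends to zero as classes are added, wherever they lie. A proof that networks fail to transfer must use some property that the Gaussian kernel lacks.

\section{A Neural Kernel Theory of Symmetry Transfer}\label{sec:theory}

Two observations drive the theory. First, by symmetry, a class label is a linear combination of the orbit centroids in kernel space. Second, the function space of a ReLU MLP is closed under pointwise products.

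\subsection{General Definitions}

\begin{definition}[Symmetric Dataset]
A compact group $G$, with Haar probability measure $dg$, acts continuously on a compact metric space $M$ with finitely many orbits $M_a=Gx_a$, $1\le a\le m$. The points $x_a$ are the \emph{seeds}. We write $\mu_a$ for the invariant probability measure on $M_a$, and $\mu=\sum_a\mu_a$. An open set $\Omega\subset M$ is \emph{missing}, and $X=M\setminus\Omega$ is the training set.
\end{definition}

Throughout, $k$ is a continuous, real, positive semidefinite kernel on $M$ with $k(gx,gx')=k(x,x')$. We assume that the operator $Kf(x)=\int k(x,x')f(x')\,d\mu(x')$ is injective on continuous functions. For finite $M$, this says that the Gram matrix is invertible. Let $\cH$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. The \emph{centroid} $\varphi_a=\int k(\cdot,x)\,d\mu_a(x)$ satisfies $\langle\varphi_a,v\rangle=\int v\,d\mu_a$ for $v\in\cH$.

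\begin{definition}[Prediction Error]
Let $\Pi_X$ be the orthogonal projection of $\cH$ onto the functions that vanish on $X$. For labels $y\in\cH$, kernel regression returns the function $f$ of least norm that equals $y$ on $X$. Its error is $\eps=y-f=\Pi_Xy$. The \emph{mean error} on $M_a$ is $\bar\eps_a=\int\eps\,d\mu_a$. The \emph{conditional kernel} is $k_X(x,x')=\langle\Pi_Xk(\cdot,x),k(\cdot,x')\rangle$.
\end{definition}

The conditional kernel is the usual Gaussian process posterior covariance, so it depends only on the values of $k$ on $X\cup\{x,x'\}$. If finite sets $X_n$ increase to a dense subset of $X$, then $\Pi_{X_n}\to\Pi_X$ strongly. The error for an infinite training set is therefore the uniform limit of errors for finite ones.

\begin{definition}[Spectral Matrices]
Let $\rho$ run over the irreducible unitary representations of $G$ up to equivalence, with dimensions $d_\rho$. The matrix $\Lambda_\rho$ has $m\times m$ blocks, and the Fourier coefficient $\hat f(\rho)$ of a function on $M$ is a column of $m$ blocks:
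\[
(\Lambda_\rho)_{ab}=\int_G k(x_a,gx_b)\,\rho(g)\,dg,\qquad \hat f(\rho)_a=\int_G f(gx_a)\,\rho(g)^*\,dg .
\]
For the trivial representation we write $\Lambda_0$. It is the Gram matrix of the centroids.
\end{definition}

\subsection{Spectral Error for Compact Groups and Many Orbits}

\begin{theorem}\label{thm:exact}
Let $y$ be a continuous real function on $M$ with finitely many nonzero Fourier coefficients. With $\Lambda_\rho^+$ the pseudo-inverse, define
\[
q(gx_a)=\sum_\rho d_\rho\Tr\big[(\Lambda_\rho^+\hat y(\rho))_a\,\rho(g)\big].
\]
\begin{enumerate}
\item[(i)] We have $y=Kq\in\cH$, and for every missing set
\begin{equation}\label{eq:exact}
\eps(x)=\int_\Omega k_X(x,x')\,q(x')\,d\mu(x').
\end{equation}
If $y$ equals a constant $y_a$ on each orbit, then $q$ equals a constant $q_a$ on each orbit, with $(q_a)=\Lambda_0^{-1}(y_a)$ and $y=\sum_aq_a\varphi_a$.
\item[(ii)] Suppose that $G$ is finite and acts freely, and that $\Omega=\{x_a:a\in S\}$. Then
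\begin{equation}\label{eq:matrix}
\big(\eps(x_a)\big)_{a\in S}=\big(\langle\Lambda^{-1}\rangle_{SS}\big)^{-1}\big(q(x_a)\big)_{a\in S},\qquad
\langle\Lambda^{-1}\rangle_{ab}=\frac1{|G|}\sum_\rho d_\rho\Tr(\Lambda_\rho^{-1})_{ab}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:exact}. For $m=1$, Eq.~\ref{eq:matrix} is Theorem~15 of \citet{PD}, up to sign and normalization conventions. For $G=C_{2N}$ with alternating labels, it is Eq.~\ref{eq:PD}. For $m\ge2$, it replaces both of their averaging steps with an identity.

From now on, labels are constant on orbits. If poses are missing only from $M_1$, the labels enter Eq.~\ref{eq:exact} through the single number $q_1$. For the \emph{one-hot} label $y=\mathbf 1_{M_1}$,
\begin{equation}\label{eq:q}
q_1=(\Lambda_0^{-1})_{11}=\dist\big(\varphi_1,\operatorname{span}\{\varphi_2,\dots,\varphi_m\}\big)^{-2}.
\end{equation}
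This is the exact form of class separation for many classes. Adding an orbit never decreases $q_1$.

\subsection{Multi-layer Perceptrons Do Not Transfer Symmetries}

Consider a ReLU MLP with $L\ge1$ hidden layers, weight scale $\sigma_w>0$ and bias scale $\sigma_b>0$. Inputs lie on the unit sphere of $\R^d$, and $G$ is a closed subgroup of $O(d)$. Put $t=x\cdot x'$, $\Sigma_0=\Theta_0=\sigma_w^2t+\sigma_b^2$ and $c_\ell=\Sigma_\ell/\Sigma_\ell(1)$. The standard recursion is
\[
\Sigma_{\ell+1}=\tfrac{\sigma_w^2}{2}\Sigma_\ell(1)\,\phi_1(c_\ell)+\sigma_b^2,\qquad
\Theta_{\ell+1}=\Sigma_{\ell+1}+\tfrac{\sigma_w^2}{2}\phi_0(c_\ell)\,\Theta_\ell,
\]
where $\phi_0(c)=1-\arccos(c)/\pi$ and $\phi_1(c)=c\,\phi_0(c)+\sqrt{1-c^2}/\pi$. An \emph{MLP kernel} is $k(x,x')=\kappa(t)$, where either $\kappa=\Theta_L$ (the NTK, for which we set $\alpha=1$) or $\kappa=\Sigma_L$ (the NNGP kernel, for which we set $\alpha=3$).

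\begin{lemma}\label{lem:mlp}
Let $\kappa(t)=\sum_{n\ge0}\kappa_nt^n$ be an MLP kernel.
\begin{enumerate}
\item[(a)] The function $\kappa$ is analytic on $[-1,1)$. Near $t=1$, we have $k(x,x')=U_0(t)+|x-x'|^\alpha U_1(t)$ with $U_0,U_1$ analytic. For some $\eta>0$, $U_1(1)=-\eta$ if $\alpha=1$, and $U_1(1)=\eta$ if $\alpha=3$.
\item[(b)] Every $\kappa_n$ is positive, and $\kappa_n\sim c\,n^{-1-\alpha/2}$ for some $c>0$. The operator $K$ is injective.
\item[(c)] The kernel $C_\kappa k-k^2$ is positive semidefinite, for a constant $C_\kappa$ that depends only on $\kappa$. Here $k^2$ is the pointwise square.
\end{enumerate}
\end{lemma}

See App.~\ref{app:mlp} for the proof. Property (c) is the one that prevents transfer.

\begin{theorem}[No Transfer]\label{thm:notransfer}
Let $k$ be any kernel as in Section~4.1 for which $Ck-k^2$ is positive semidefinite. Let the class $A=M_1\cup\dots\cup M_s$ have label $1$, let all other orbits have label $0$, and let $\Omega\subset A$. Define the $s\times s$ matrix $T_{ab}=\iint k_{A\setminus\Omega}\,d\mu_a\,d\mu_b$, which does not involve the other classes. Then
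\begin{equation}\label{eq:many}
\Big(\frac1s\sum_{a\le s}\bar\eps_a^{\,2}\Big)^{1/2}\ \ge\ \frac{\lambda_{\min}(T)}{Cs}.
\end{equation}
If $s=1$, let $\bar\eps^{\,\rm alone}$ be the mean error after training on $A\setminus\Omega$ only, and put $\lambda=(\Lambda_0)_{11}$. Then
\begin{equation}\label{eq:one}
\frac{\lambda}{C}\;\bar\eps^{\,\rm alone}\ \le\ \bar\eps_1\ \le\ \lambda q_1\;\bar\eps^{\,\rm alone}.
\end{equation}
In particular, for $s=1$ every MLP kernel satisfies $\bar\eps_1\ge(\kappa(0)/C_\kappa)\,\bar\eps^{\,\rm alone}$.
\end{theorem}

\begin{proof}
We use two theorems of \citet{Aronszajn}. If $u,v\in\cH$, then $uv$ lies in the space of $k^2$, with norm at most $\|u\|\|v\|$. If $Ck-k^2$ is positive semidefinite, that space embeds in $\cH$ with norm at most $\sqrt C$. Hence $\|uv\|\le\sqrt C\,\|u\|\|v\|$.

Let $\mathbf q=(q_1,\dots,q_s)$ and $\bar\eps=(\bar\eps_1,\dots,\bar\eps_s)$. By Theorem~\ref{thm:exact}, $\langle y,v\rangle=\sum_{a\le m}q_a\int v\,d\mu_a$ for all $v\in\cH$. Both $y$ and $\eps$ vanish outside $A$, so
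\begin{equation}\label{eq:norms}
\|y\|^2=\sum_{a\le s}q_a,\qquad \|\eps\|^2=\langle y,\eps\rangle=\mathbf q\cdot\bar\eps .
\end{equation}
In particular $\mathbf q\ne0$. Define $\psi=\Pi_{A\setminus\Omega}\sum_{a\le s}q_a\varphi_a$. Then
\[
\|\psi\|^2=\sum_{a\le s}q_a\int\psi\,d\mu_a=\mathbf q^\top T\mathbf q .
\]
The function $\psi$ vanishes on $A\setminus\Omega$, and $y$ vanishes on the other classes. Their product therefore vanishes on all of $X$, and it equals $\psi$ on $A$. It follows that
\[
\|\psi\|^2=\langle y,y\psi\rangle=\langle\Pi_Xy,y\psi\rangle\le\sqrt C\,\|\eps\|\,\|y\|\,\|\psi\| .
\]
By Eq.~\ref{eq:norms} and the Cauchy--Schwarz inequality,
\[
\mathbf q^\top T\mathbf q\le C\Big(\sum_{a\le s}q_a\Big)(\mathbf q\cdot\bar\eps)\le C\sqrt s\,|\mathbf q|^2\,|\bar\eps| .
\]
This proves Eq.~\ref{eq:many}. For $s=1$, the first inequality in this line reads $\bar\eps_1\ge T/C$. Since $X\supset A\setminus\Omega$, we also have $\bar\eps_1=q_1\|\Pi_X\varphi_1\|^2\le q_1T$. Theorem~\ref{thm:exact} applied to $A$ alone gives $\bar\eps^{\,\rm alone}=T/\lambda$, and Eq.~\ref{eq:one} follows. For an MLP kernel, $k-\kappa(0)$ is positive semidefinite, so $\lambda\ge\kappa(0)>0$.
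\end{proof}

Proposition~\ref{prop:gauss} shows that the Gaussian kernel admits no such constant, even on the circle.

\paragraph{Labels $\pm1$.} Let $s=1$, and give the other orbits the label $-1$ instead of $0$. By Eq.~\ref{eq:exact}, the error is multiplied by $2-(\Lambda_0^{-1}\mathbf 1)_1/q_1$. For an MLP kernel, $\Lambda_0\succeq\kappa(0)\mathbf 1\mathbf 1^\top$, so $\mathbf 1^\top\Lambda_0^{-1}\mathbf 1\le1/\kappa(0)$. Also $q_1\ge1/\kappa(1)$. By Cauchy--Schwarz, the multiplier is at least $2-\sqrt{\kappa(1)/\kappa(0)}$. When $\sigma_w=\sigma_b=1$, the recursion gives $\kappa(1)<4$ and $\kappa(0)\ge1$ at every depth, so the conclusion holds for these labels too.\medskip

In the experiments of Perin and Deny, one pose is withheld from every seed of a class. In that case the bound can be stated in input space.

\begin{corollary}\label{cor:finite}
Let $k$ be the NTK and let a finite group act freely. In Theorem~\ref{thm:notransfer}, take $\Omega=\{x_1,\dots,x_s\}$. Suppose that $A$ has $n\ge2$ points, with smallest pairwise distance $r$. Then
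\[
\Big(\frac1s\sum_{a\le s}\eps(x_a)^2\Big)^{1/2}\ge\frac{c\,r}{n\sqrt{\log 2n}},
\qquad\text{and, if $s=1$,}\qquad 0\le\eps(x_1)\le\frac{C\,q_1\,r}{n}.
\]
The constants $c,C>0$ depend only on $\kappa$.
\end{corollary}

The proof is in App.~\ref{app:finite}.

\subsection{A Case Study: Finely Sampled Rotations}

Let $SO(2)$ act by orthogonal matrices $g_\theta$. Take seeds whose $SO(2)$-orbits are distinct and free, and let $v_a=|\partial_\theta g_\theta x_a|$ be their speeds. Let $(q_a)=\Lambda_0^{-1}(y_a)$ be computed for $SO(2)$.

\begin{proposition}\label{prop:cyclic}
Train the NTK on the $C_N$-orbits of the seeds, withholding $x_a$ for $a\in S$. As $N\to\infty$,
\[
\eps(x_a)=\frac{2\pi\eta\,v_a\,q_a}{N^2}+o(N^{-2})\qquad(a\in S).
\]
\end{proposition}

The proof is in App.~\ref{app:finite}.

\paragraph{Geometric interpretation.} To leading order, the other classes act only through $q_a$. For the label $\mathbf 1_{M_1}$, including them multiplies the error at $x_1$ by a factor that tends to $\lambda q_1$. The upper bound in Eq.~\ref{eq:one} is thus attained in the limit. Since $\langle\varphi_1,\varphi_b\rangle=\int\kappa(x_1\cdot g_\theta x_b)\,d\theta/2\pi$, and $\lambda q_1>1$ as soon as one such product with $b\ne1$ is nonzero (Eq.~\ref{eq:q}), the factor exceeds $1$ for every $m\ge2$ whenever $\kappa>0$ on $[-1,1]$. The recursion shows that this holds when $\sigma_b\ge\sigma_w$. For all parameters the factor is at least $1$, and it never decreases when a class is added.

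\subsection{Extension to Continuous Groups}

An orbit of a closed subgroup of $O(d)$ is a compact smooth submanifold of the sphere, and we write $\vol$ for its Riemannian volume. For an orbit of dimension $p\ge1$, put
\[
\nu=\frac{p+\alpha}2,\qquad \gamma_p=\eta\,\frac{2^{p+\alpha}\pi^{p/2}\,\Gamma(\nu)}{|\Gamma(-\alpha/2)|}.
\]
For the NTK, $\gamma_1=2\eta$ and $\gamma_3=8\pi\eta$.

\begin{definition}[Torsion Function]
Let $D\subset\R^p$ be bounded and open. Let $W(D)$ be the space of continuous functions in the Sobolev space $H^\nu(\R^p)$ that vanish outside $D$. Put $E(u,v)=(2\pi)^{-p}\int|\xi|^{2\nu}\hat u\,\overline{\hat v}\,d\xi$, where $\hat u(\xi)=\int u(z)e^{-i\xi\cdot z}dz$. The \emph{torsion function} $\tau_D$ is the unique element of $W(D)$ with $E(\tau_D,v)=\int v\,dz$ for all $v\in W(D)$.
\end{definition}

Thus $(-\Delta)^\nu\tau_D=1$ in $D$, and $\tau_{rD}(rz)=r^{p+\alpha}\tau_D(z)$.

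\begin{theorem}[Error in a Hole]\label{thm:hole}
Let $k$ be an MLP kernel, with arbitrary labels $y_a$. For each $a\in S$, suppose that $p_a=\dim M_a\ge1$. Fix a smooth local parametrization $\chi_a$ of $M_a$ with $\chi_a(0)=x_a$, whose differential at $0$ is an isometry. There are $C,r_0>0$ such that the following holds for all $r\le r_0$. If each $D_a$ is an open subset of the ball $\{|z|<r\}$ in $\R^{p_a}$, and $\Omega=\bigcup_{a\in S}\chi_a(D_a)$, then
\[
\sup_{z\in D_a}\Big|\eps(\chi_a(z))-\frac{\gamma_{p_a}\,q_a}{\vol M_a}\,\tau_{D_a}(z)\Big|\le C\,r^{p_a+\alpha+1}\qquad(a\in S).
\]
\end{theorem}

The proof is in App.~\ref{app:hole}. It needs no regularity of the holes. For one-hot labels and a shrinking hole of fixed shape, the other classes again multiply the mean error by a factor that tends to $\lambda q_1$.

\paragraph{Rotations in the plane and in space.} Take the NTK and a free orbit. For $SO(2)$, withhold the angles $|\theta|<r$. Then $\vol M_a=2\pi v_a$ and $\tau(z)=(v_a^2r^2-z^2)/2$, so
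\[
\eps(g_\theta x_a)=\frac{\eta\,v_a\,q_a}{2\pi}\,(r^2-\theta^2)+O(r^3).
\]
For $SO(3)$, let $g_\omega$ represent the rotation with axis $\omega\in\R^3$ and angle $|\omega|$, and withhold $|\omega|<r$. Let $J$ be the inverse of the Gram matrix of the three vectors $\partial_{\omega_i}g_\omega x_a|_{\omega=0}$. We take $\chi_a(z)=g_{J^{1/2}z}x_a$. The hole is the ellipsoid $z^\top Jz<r^2$, and $\vol M_a=8\pi^2/\sqrt{\det J}$. Here $\nu=2$, and $W(D)=H^2_0(D)$ because $D$ is convex. The torsion function therefore solves the clamped plate equation. Since $\Delta^2(r^2-z^\top Jz)^2=8(\Tr J)^2+16\Tr J^2$, we obtain
\[
\eps(g_\omega x_a)=\frac{\eta\,q_a\sqrt{\det J}}{8\pi\big[(\Tr J)^2+2\Tr J^2\big]}\,\big(r^2-|\omega|^2\big)^2+O(r^5).
\]

\paragraph{Arbitrary sets of poses.} When the missing set is large, Theorem~\ref{thm:notransfer} and the estimates of \citet{KS} still determine the order of the error.

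\begin{theorem}\label{thm:any}
Let $k$ be an MLP kernel, let $M_1$ be connected of dimension $p\ge1$, and let $y=\mathbf 1_{M_1}$. Suppose that a nonempty closed set $Z\subset M_1$ is observed, together with all other orbits. With $\dist$ the geodesic distance, put $\mathcal D(Z)=\int\dist(x,Z)^{p+\alpha}\,d\mu_1(x)$. Then
\[
c\,\mathcal D(Z)\ \le\ \bar\eps_1\ \le\ \int|\eps|\,d\mu_1\ \le\ C\,q_1\,\mathcal D(Z),
\]
where $c,C>0$ depend only on $\kappa$ and $M_1$.
\end{theorem}

The proof is in App.~\ref{app:hole}. If $Z$ has $n$ points, then a volume count shows that half of $M_1$ lies at distance at least $c\,n^{-1/p}$ from $Z$. \emph{With $n$ observed poses, the mean error is at least $c\,n^{-1-\alpha/p}$, whatever other classes are observed.} For fixed other classes, evenly spread poses attain this rate.

\subsection{Extension to Latent Symmetries}

A group may act on objects without acting on their images. We model this by letting each $M_a$ be the image of a smooth embedding of a compact Lie group into the sphere. The kernel is then no longer invariant, and the matrices $\Lambda_\rho$ are not available.

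\begin{proposition}\label{prop:latent}
Let $k$ be an MLP kernel, and let $M_1,\dots,M_m$ be disjoint compact smooth submanifolds of the sphere, without boundary, with labels $y_a$. There is a unique smooth function $w$ on their union $M$ with $\int_Mk(\cdot,x)w(x)\,d\vol(x)=y$. Theorem~\ref{thm:hole} holds with $w(x_a)$ in place of $q_a/\vol M_a$.
\end{proposition}

App.~\ref{app:hole} proves Theorem~\ref{thm:hole} in this generality. The exponent and the profile of the leading term are the same on a group orbit as on a manifold with no symmetry. The symmetry only makes $w$ constant on each orbit.

\section{Discussion}\label{sec:discussion}

\textbf{In the kernel limit, ReLU MLPs do not transfer symmetries between classes.} This gives a precise form to the conclusion of \citet{PD}, for every compact group of orthogonal transformations. It also refines their explanation. That the kernel is fixed is not enough, as the Gaussian kernel shows. What suffices is that the function space is an algebra. Multiplying by the class label then erases a function on all other classes, at a cost in norm that is exactly offset by the growth of $q_1$.\medskip

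\noindent\textbf{The results have limits.} They concern the regression error of the score of the partially observed class, and do not determine classification accuracy. Theorem~\ref{thm:exact} applies to any invariant kernel with $K$ injective, but we verify the hypothesis of Theorem~\ref{thm:notransfer} with a uniform constant only for ReLU MLPs with biases on the sphere. That constant depends on the depth. The asymptotic formulas hold for a fixed set of seeds. None of our results covers feature learning, where some transfer has been reported \citep{Cooper}.

\appendix

\section{Derivation of the Spectral Error}\label{app:exact}

We prove Theorem~\ref{thm:exact}. By invariance, $Kf(gx_a)=\sum_b\int k(x_a,hx_b)f(ghx_b)\,dh$. Multiply by $\rho(g)^*=\rho(h)\rho(gh)^*$ and integrate over $g$. This gives
\begin{equation}\label{eq:conv}
\widehat{Kf}(\rho)=\Lambda_\rho\hat f(\rho).
\end{equation}

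Let $H_a$ be the stabilizer of $x_a$. Let $V_\rho\subset\C^{md_\rho}$ consist of the vectors whose $a$-th block is fixed by $\rho(H_a)$, for every $a$. By invariance of Haar measure, the columns of $\hat f(\rho)$ and of $\Lambda_\rho$ lie in $V_\rho$. Conversely, suppose that the columns of an $md_\rho\times d_\rho$ matrix $F$ lie in $V_\rho$. Then $f(gx_a)=d_\rho\Tr[F_a\rho(g)]$ is a well-defined continuous function on $M$. By Schur orthogonality, its coefficient at $\rho$ is $F$ and its other coefficients vanish.

Since $K$ is injective, Eq.~\ref{eq:conv} shows that $\Lambda_\rho$ is injective on $V_\rho$. It is also Hermitian with range in $V_\rho$, so $\Lambda_\rho^+$ inverts it on $V_\rho$. Hence $q$ is well defined, and $Kq$ has the same Fourier coefficients as $y$. By the Peter--Weyl theorem, $Kq=y$. Injectivity of $K$ shows that $q$ is real.

It follows that $y\in\cH$ and $\langle y,v\rangle=\int qv\,d\mu$ for $v\in\cH$. Take $v=\Pi_Xk(\cdot,x)=k_X(x,\cdot)$, which vanishes on $X$. Then $\langle y,v\rangle=\eps(x)$, which is Eq.~\ref{eq:exact}. Labels that are constant on orbits have only the trivial Fourier coefficient. This proves (i).

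For (ii), each point has $\mu$-mass $1/|G|$, so the Gram matrix is $|G|K$. By the Schur complement formula, the restriction of $k_X$ to $\Omega\times\Omega$ is $|G|\,((K^{-1})_{\Omega\Omega})^{-1}$. Eq.~\ref{eq:exact} becomes $\eps|_\Omega=((K^{-1})_{\Omega\Omega})^{-1}q|_\Omega$. The indicator of $x_b$ has Fourier coefficient $I/|G|$ in block $b$ and zero in the other blocks. Eq.~\ref{eq:conv} and Fourier inversion then give $K^{-1}(x_a,x_b)=\langle\Lambda^{-1}\rangle_{ab}$. \qed

\section{Properties of MLP Kernels}\label{app:mlp}

We prove Lemma~\ref{lem:mlp}.

\paragraph{Away from $t=1$.} We have $\phi_0(c)=\frac12+\frac1\pi\arcsin c$, $\phi_1'=\phi_0$ and $\phi_1(0)=1/\pi$. So $\phi_0$ and $\phi_1$ have nonnegative Taylor coefficients with sum $1$, and neither is a polynomial. By the recursion, $\kappa=\Psi(c_0)$, where $\Psi$ has nonnegative summable coefficients and is not a polynomial. Here $c_0(t)=1-b_0+b_0t$, with $b_0=\sigma_w^2/(\sigma_w^2+\sigma_b^2)\in(0,1)$. Expanding the powers of $c_0$ shows that every $\kappa_n$ is positive. Moreover, $|c_0(t)|<1$ when $|t|\le1$ and $t\neq1$, so $\kappa$ is analytic at all such $t$.

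\paragraph{Near $t=1$.} Since $\arccos(1-z^2)=2\arcsin(z/\sqrt2)$, the following functions of $z\ge0$ extend analytically to a neighborhood of $0$:
\[
\phi_0(1-z^2)=1-\tfrac{\sqrt2}{\pi}z+O(z^3),\qquad
\phi_1(1-z^2)=1-z^2+\tfrac{2\sqrt2}{3\pi}z^3+O(z^5).
\]
Put $u=\sqrt{1-t}=|x-x'|/\sqrt2$. We claim that $c_\ell$ is analytic in $u$ near $0$, with
\[
1-c_\ell=b_\ell u^2-b'_\ell u^3+O(u^4),\qquad b_\ell>0,\quad b_\ell'\ge0 .
\]
This holds for $\ell=0$. If it holds for $\ell$, then $z=\sqrt{1-c_\ell}=u\,(b_\ell-b'_\ell u+\cdots)^{1/2}$ is analytic in $u$. The recursion gives $1-c_{\ell+1}=\vartheta_\ell(1-\phi_1(c_\ell))$ for some $\vartheta_\ell>0$. The claim follows for $\ell+1$, with
\[
b_{\ell+1}=\vartheta_\ell b_\ell,\qquad b'_{\ell+1}=\vartheta_\ell\big(b'_\ell+\tfrac{2\sqrt2}{3\pi}b_\ell^{3/2}\big)>0 .
\]
So $\Sigma_L$ has no term in $u$, and its coefficient of $u^3$ is positive. Each $\Theta_\ell$ is also analytic in $u$. Write its coefficient of $u$ as $-\sqrt2\,\eta_\ell$. Then
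\[
\eta_0=0,\qquad \eta_{\ell+1}=\tfrac{\sigma_w^2}2\big(\eta_\ell+\sqrt{b_\ell}\,\Theta_\ell(1)/\pi\big)>0 .
\]
Separating even and odd powers of $u$ proves (a). We have $\eta=\eta_L$ for the NTK, and $\eta=2^{-3/2}\Sigma_L(1)b'_L$ for the NNGP kernel.

\paragraph{Taylor coefficients.} By the two paragraphs above and compactness, $\kappa$ is analytic on $\{|t|<1+\delta\}\setminus[1,\infty)$ for some $\delta>0$. We apply the transfer theorem \citep[Theorems VI.1 and VI.3]{FS}. If such a function equals a polynomial plus $(c+o(1))(1-t)^{\alpha/2}$ as $t\to1$, with $c\ne0$, then its coefficients are asymptotic to $c\,n^{-1-\alpha/2}/\Gamma(-\alpha/2)$. This gives the asymptotics in (b).

If $Kf=0$ with $f$ real, then $0=\int fKf\,d\mu=\sum_n\kappa_n\,|\int x^{\otimes n}f\,d\mu|^2$. So $f$ is orthogonal to all polynomials, and $f=0$. The same argument applies with $\vol$ in place of $\mu$.

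Finally, by (b), the $n$-th coefficient of $\kappa^2$ satisfies
\[
\sum_{j=0}^n\kappa_j\kappa_{n-j}\le2\kappa(1)\max_{n/2\le j\le n}\kappa_j\le C_\kappa\,\kappa_n .
\]
Each $(x\cdot x')^n$ is positive semidefinite in every dimension, which proves (c). \qed

\section{Finite Groups}\label{app:finite}

\subsection{Proof of Corollary~\ref{cor:finite}}

Let $N=|G|$, so that $n=sN$ and $\bar\eps_a=\eps(x_a)/N$. Let $\mathbf K$ be the Gram matrix of $A$. Then $T=N^{-2}((\mathbf K^{-1})_{\Omega\Omega})^{-1}\succeq N^{-2}\lambda_{\min}(\mathbf K)I$. By Eq.~\ref{eq:many}, the root mean square of the $\eps(x_a)$ is at least $\lambda_{\min}(\mathbf K)/(C_\kappa n)$.

We bound $\lambda_{\min}(\mathbf K)$ through a mixture of Gaussians, in the manner of \citet{NW}. On the sphere, the kernel $\tilde k=\int_1^\infty e^{-u|x-x'|^2/2}u^{-3/2}\,du$ is a power series in $t$. Its $j$-th coefficient is
\[
\frac1{j!}\int_1^\infty e^{-u}u^{j-3/2}\,du=O\big((j+1)^{-3/2}\big).
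\]
By Lemma~\ref{lem:mlp}(b), $k-c\tilde k$ is positive semidefinite for some $c=c(\kappa)>0$. Put $u_0=4\log(2n)/r^2$, which is at least $1$. For $u\ge u_0$, the Gaussian Gram matrix on $A$ has unit diagonal and other entries at most $(2n)^{-2}$. Its eigenvalues are therefore at least $1/2$. Integrating over $u\ge u_0$ gives $\lambda_{\min}(\mathbf K)\ge c\,u_0^{-1/2}$, and the lower bound follows.

If $s=1$, Eq.~\ref{eq:exact} gives $\eps(x_1)=q_1k_X(x_1,x_1)/n$. By transitivity, some training point $x'$ is at distance $r$ from $x_1$. Then $k_X(x_1,x_1)\le\|k(\cdot,x_1)-k(\cdot,x')\|^2\le Cr$, by Lemma~\ref{lem:mlp}(a). \qed

\subsection{Proof of Proposition~\ref{prop:cyclic}}

Let $\Lambda_j$, $j\in\mathbb Z$, be the spectral matrices for $SO(2)$, and let $V=\operatorname{diag}(v_a)$. By Lemma~\ref{lem:mlp}(a), the function $\theta\mapsto k(x_a,g_\theta x_b)$ is smooth on the circle if $a\ne b$. If $a=b$, it is continuous on the circle and smooth on $[0,2\pi]$, and its derivative jumps by $-2\eta v_a$ at $0$. Three integrations by parts give
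\[
\Lambda_j=\frac{\eta}{\pi j^2}V+O(|j|^{-3}).
\]
Each $\Lambda_j$ is positive definite, so $\Lambda_j\succeq c(1+j^2)^{-1}I$ for all $j$.

The spectral matrices for $C_N$ are the aliased sums $\Lambda^{(N)}_j=\sum_{l\in\mathbb Z}\Lambda_{j+lN}$, for $-N/2<j\le N/2$. Since $\Lambda_j^{(N)}\succeq\Lambda_j$, the matrices $N^{-2}(\Lambda_j^{(N)})^{-1}$ are uniformly bounded. Fix $\delta>0$. The identity $\sum_l(x+l)^{-2}=\pi^2/\sin^2\pi x$ gives, uniformly for $|j|\ge\delta N$,
\[
N^2\Lambda_j^{(N)}=\frac{\pi\eta}{\sin^2(\pi j/N)}\,V+O_\delta(1/N).
\]
Invert, average over $j$, and let $N\to\infty$ and then $\delta\to0$. We get $N^{-2}\langle\Lambda^{-1}\rangle\to(2\pi\eta V)^{-1}$. Also $\Lambda_0^{(N)}\to\Lambda_0$. Eq.~\ref{eq:matrix} now gives the result. \qed

\section{Continuous Groups and Latent Symmetries}\label{app:hole}

In the first two subsections, $M$ is as in Proposition~\ref{prop:latent}. Let $(\cdot,\cdot)$ be the pairing given by $\vol$, and put $\mathcal Kf=\int_Mk(\cdot,x)f(x)\,d\vol(x)$ and $\nu_a=(p_a+\alpha)/2$.

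We use three standard facts \citep[Chapter I]{Shubin}. A classical amplitude defines a classical pseudodifferential operator, whose principal symbol is the leading term of the amplitude on the diagonal. An operator of order $\mu_0$ maps $H^\sigma$ boundedly to $H^{\sigma-\mu_0}$. An elliptic operator on a closed manifold has an inverse modulo smoothing operators, with the reciprocal principal symbol.

\subsection{The Inverse of the Kernel Operator}

\begin{lemma}\label{lem:pdo}
The operator $\mathcal K$ is a bijection of $C^\infty(M)$. Let $P$ be its inverse. The blocks $P_{ab}$ with $a\ne b$ have smooth kernels. If $p_a\ge1$, then $P_{aa}$ is a classical pseudodifferential operator with principal symbol $|\xi|^{2\nu_a}/\gamma_{p_a}$. Moreover, $\cH=\bigoplus_aH^{\nu_a}(M_a)$ with equivalent norms, and $\langle u,v\rangle=(Pu,v)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mlp}(a), $k$ is smooth off the diagonal. In a small convex chart $\chi$ of a $p$-dimensional piece, write $|\chi(z)-\chi(z')|^2=h^\top B(z,z')h$ with $h=z-z'$. The matrix $B$ can be taken smooth and positive definite, with $B(z,z)$ the metric. The singular part of $k$ is $(h^\top Bh)^{\alpha/2}$ times a smooth function that equals $U_1(1)$ on the diagonal.

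Treat $B$ as a parameter. For $\xi\ne0$, the Fourier transform of $(h^\top Bh)^{\alpha/2}$ in $h$ is \citep{GS}
\[
\frac{2^{p+\alpha}\pi^{p/2}\Gamma(\nu)}{\Gamma(-\alpha/2)}\,(\det B)^{-1/2}\,(\xi^\top B^{-1}\xi)^{-\nu}.
\]
On $|\xi|\ge1$, a smooth cutoff in $h$ changes this by a rapidly decreasing function that is smooth in $B$. So $\mathcal K_{aa}$ has a classical amplitude. On the diagonal, the volume density cancels $(\det B)^{-1/2}$. The principal symbol is therefore $\gamma_p|\xi|^{-2\nu}$, and $\mathcal K_{aa}$ is elliptic.

The off-diagonal blocks of $\mathcal K$, and the blocks of zero-dimensional pieces, are smoothing. Hence there is a block-diagonal operator $P_0$, with the principal symbols claimed for $P$, such that $P_0\mathcal K=I-R$ and $\mathcal KP_0=I-R'$ with $R,R'$ smoothing.

Put $H=\bigoplus_aH^{\nu_a}(M_a)$, with dual $H'$. Then $\mathcal K:H'\to H$ is Fredholm, and its null space consists of smooth functions. That null space is trivial by App.~\ref{app:mlp}. Since $\mathcal K$ is symmetric, its cokernel is trivial too. Its inverse satisfies $P=P_0+P_0R'+RPR'$, so $P-P_0$ is smoothing. This proves the claims about $P$.

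The form $(Pu,v)$ is bounded, symmetric and nonnegative on $H$. By Cauchy--Schwarz, $\|u\|_H\le C\|Pu\|_{H'}\le C'(Pu,u)^{1/2}$, so it defines an equivalent norm. For smooth $f$ and $u=\mathcal Kf$, we have $u\in\cH$ and $\|u\|^2=(\mathcal Kf,f)=(Pu,u)$. Such $u$ are dense in $H$. They are also dense in $\cH$, because $\langle\mathcal Kf,v\rangle=(f,v)$. Both spaces embed continuously in $C(M)$, so they coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hole} and Proposition~\ref{prop:latent}}

By Lemma~\ref{lem:pdo}, $w=Py$ is the unique smooth solution of $\mathcal Kw=y$. For group orbits, $\mu_a=\vol/\vol M_a$, so Theorem~\ref{thm:exact} gives $w=q_a/\vol M_a$ on $M_a$. It suffices to prove the estimate with $w(x_a)$.

Fix $a\in S$, and identify functions supported near $x_a$ with their pullbacks by $\chi_a$. Write $p=p_a$ and $[v]=E(v,v)^{1/2}$. Constants do not depend on $r$ or on the holes.

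\paragraph{Step 1: small supports.} For $r\le1$ and $v\in W(\{|z|<r\})$,
\begin{equation}\label{eq:scale}
\begin{gathered}
\|v\|_{H^\nu}\le C[v],\qquad \|v\|_{H^{\nu-1}}+\|z_jv\|_{H^\nu}\le Cr[v],\\
\|v\|_\infty\le Cr^{\alpha/2}[v],\qquad \|v\|_{L^1}\le Cr^{p+\alpha/2}[v].
\end{gathered}
\end{equation}
For $r=1$, these follow from the Poincar\'e inequality and the Sobolev embedding. The general case follows by dilation, since $\nu\ge1$ and $\nu-p/2=\alpha/2$.

\paragraph{Step 2: freezing the symbol.} For $u,v$ supported near $0$, we have $(P_{aa}u,v)=\int v\,\operatorname{Op}(\sigma)u\,dz$. Here $\sigma(z,\xi)$ is a symbol of order $2\nu$ that includes the volume density. The differential of $\chi_a$ at $0$ is an isometry, so
\[
\sigma(0,\xi)=|\xi|^{2\nu}/\gamma_p+O\big((1+|\xi|)^{2\nu-1}\big).
\]
By Taylor's formula, $\sigma(z,\xi)=\sigma(0,\xi)+\sum_jz_j\sigma_j(z,\xi)$ with symbols $\sigma_j$ of order $2\nu$. For $u,v\in W(D_a)$, Eq.~\ref{eq:scale} then gives
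\begin{equation}\label{eq:freeze}
\Big|(P_{aa}u,v)-\frac{E(u,v)}{\gamma_p}\Big|\le C\|u\|_{H^\nu}\Big(\|v\|_{H^{\nu-1}}+\sum_j\|z_jv\|_{H^\nu}\Big)\le Cr[u][v].
\end{equation}

\paragraph{Step 3: the equation for the error.} Let $\eps_b$ be the restriction of $\eps$ to $M_b$. By Lemma~\ref{lem:pdo}, $\eps_a\in W(D_a)$, and every $v\in W(D_a)$ is an element of $\cH$ that vanishes on $X$. So $\langle\eps,v\rangle=\langle y,v\rangle$, which reads
\[
(P_{aa}\eps_a,v)=\Big(w-\sum_{b\ne a}P_{ab}\eps_b,\;v\Big).
\]
We have $\|\eps\|_\infty\le\kappa(1)^{1/2}\|y\|$, and each hole has volume $O(r)$. The kernels of the $P_{ab}$ are bounded, so $\|P_{ab}\eps_b\|_\infty=O(r)$. On $D_a$, we also have $w=w(x_a)+O(r)$, and the volume density is $1+O(r)$. Hence
\begin{equation}\label{eq:load}
(P_{aa}\eps_a,v)=w(x_a)\int v\,dz+O\big(r^{p+\alpha/2+1}[v]\big).
\end{equation}

\paragraph{Step 4: comparison.} Put $u_0=\gamma_pw(x_a)\tau_{D_a}$, so that $E(u_0,v)/\gamma_p=w(x_a)\int v\,dz$. Since $[\tau_{D_a}]^2=\int\tau_{D_a}\,dz$, Eq.~\ref{eq:scale} gives $[u_0]\le Cr^{p+\alpha/2}$. Let $v=\eps_a-u_0$. Eqs.~\ref{eq:freeze} and~\ref{eq:load} give
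\[
(P_{aa}v,v)=(P_{aa}\eps_a,v)-(P_{aa}u_0,v)\le Cr^{p+\alpha/2+1}[v].
\]
For small $r$, Eq.~\ref{eq:freeze} also gives $(P_{aa}v,v)\ge[v]^2/(2\gamma_p)$. Thus $[v]\le Cr^{p+\alpha/2+1}$, and Eq.~\ref{eq:scale} yields $\|v\|_\infty\le Cr^{p+\alpha+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

We use Theorems~1 and~2 of \citet{KS} in the following case. Let $M_1$ be a connected compact Riemannian manifold of dimension $p$, let $\nu>p/2$, and let $Z$ be finite and nonempty. Consider the smallest worst-case error, over the unit ball of $H^\nu(M_1)$, of a method that uses only function values on $Z$. Both for integration and for approximation in $L^1$, this error lies between two positive constant multiples of $(\int\dist(x,Z)^{2\nu}d\vol)^{1/2}$. The constants do not depend on $Z$.

By Lemma~\ref{lem:pdo} applied to $M_1$ alone, the space of $k$ on $M_1$ is $H^\nu(M_1)$, with constants that depend only on $\kappa$ and $M_1$. The number $T=\|\Pi_Z\varphi_1\|^2$ is the square of the smallest worst-case integration error in that space. If $v$ vanishes on $Z$, no method can distinguish $v$ from $-v$. Finally, restriction to $M_1$ does not increase the kernel norm. Therefore
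\begin{equation}\label{eq:ks}
T\ge c\,\mathcal D(Z),\qquad\int|v|\,d\mu_1\le C\,\mathcal D(Z)^{1/2}\|v\|\quad\text{for all $v\in\cH$ with $v|_Z=0$}.
\end{equation}
For a general closed $Z$, take finite sets increasing to a dense subset of $Z$. Both $T$ and $\mathcal D$ converge along this sequence, so Eq.~\ref{eq:ks} still holds.

Theorem~\ref{thm:notransfer} gives $\bar\eps_1\ge T/C_\kappa$, which proves the lower bound. For the upper bound, apply Eq.~\ref{eq:ks} to $v=\eps$ and use Eq.~\ref{eq:norms}:
\[
\Big(\int|\eps|\,d\mu_1\Big)^2\le C\,\mathcal D(Z)\,\|\eps\|^2=C\,\mathcal D(Z)\,q_1\bar\eps_1\le C\,\mathcal D(Z)\,q_1\int|\eps|\,d\mu_1 .
\]
This completes the proof. \qed

\section{Transfer by the Gaussian Kernel}\label{app:gauss}

We prove Proposition~\ref{prop:gauss}. Constants depend only on $\beta$. Rescaling the kernel does not change the predictor, so we use $e^{\beta\cos(\theta-\theta')}$. Put $z=e^{i\theta}$ and $z_0=e^{i\theta_0}$. The norm of $f=\sum_{j\in\mathbb Z}f_jz^j$ is given by $\|f\|^2=\sum_j|f_j|^2/I_j$. The modified Bessel coefficients $I_j=I_{-j}$ satisfy
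\[
\sum_jI_jt^j=e^{\beta(t+1/t)/2},\qquad I_j\ge\frac{(\beta/2)^j}{j!}\quad(j\ge0).
\]
By Cauchy--Schwarz, a function of finite norm extends holomorphically to $\C\setminus\{0\}$, with
\begin{equation}\label{eq:growth}
|f(z)|^2\le\|f\|^2\exp\big(\tfrac\beta2(|z|^2+|z|^{-2})\big).
\end{equation}

\paragraph{An invariant polynomial.} Let $\theta_1,\dots,\theta_n$ be seeds of the observed orbits, and put $D=nN/2$. Then $n\le D$ and $D\ge2\beta$. Define
\[
Q(z)=\prod_{a=1}^n2\sin\frac{N(\theta-\theta_a)}2=\zeta\,z^{-D}\prod_{a=1}^n\big(z^N-e^{iN\theta_a}\big),\qquad|\zeta|=1 .
\]
Its zeros are simple, and they are the training points with label $0$. It is real on the circle, and it is $C_N$-invariant because $n$ is even.

The only powers of $z$ in $Q$ are $z^{\pm(D-lN)}$ with $0\le l\le n/2$, and their coefficients have modulus at most $\binom nl\le n^l/l!$. The $j$ largest factors of $D!$ have geometric mean at least $(D!)^{1/D}\ge D/e$, so $(D-j)!\le D!\,(e/D)^j$. Therefore
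\[
\|Q\|^2\le2\,D!\Big(\frac2\beta\Big)^D\sum_{l\ge0}\frac1{(l!)^2}\Big[n^2\Big(\frac{e\beta}{2D}\Big)^N\Big]^l\le C\,D!\Big(\frac2\beta\Big)^D .
\]
The last step holds because $e\beta/(2D)<1$, $N\ge2$ and $n\le D$, so the bracket is at most $(e\beta/2)^2$.

\paragraph{The quotient is almost constant.} Let $f$ be the predictor. The function $Q/Q(z_0)$ fits the training set, so $\|f\|\le\|Q\|/|Q(z_0)|$. Since $f$ vanishes at the zeros of $Q$, the function $h=Q(z_0)f/Q$ is holomorphic on $\C\setminus\{0\}$. It is real on the circle, and $h(z_0)=1$.

Put $R^2=2D/\beta\ge4$. On $|z|=R$,
\[
|Q(z)|\ge R^D(1-R^{-N})^n\ge R^D(1-R^{-2})^D\ge e^{-\beta}R^D .
\]
With Eq.~\ref{eq:growth} and Stirling's formula, this gives
\[
|h(z)|^2\le C\,\|Q\|^2e^DR^{-2D}\le C\,\frac{D!\,e^D}{D^D}\le C\sqrt D\qquad(|z|=R).
\]
By Cauchy's estimate, the Laurent coefficients of $h$ satisfy $|h_j|\le CD^{1/4}R^{-j}$ for $j\ge1$. Also $h_{-j}=\overline{h_j}$. So on the unit circle,
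\[
|h(z)-1|=|h(z)-h(z_0)|\le2\sum_{j\ne0}|h_j|\le CD^{1/4}/R\le CD^{-1/4}.
\]
On the orbit of $z_0$ we have $Q=Q(z_0)$, and hence $f=h$. \qed

\end{document}
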